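# Sharp lower bounds for credible intervals under priors with exchangeable increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise credible intervals in regression on a regular grid, for arbitrary priors with exchangeable increments. These include scaled Brownian motion, all Lévy processes, and their hierarchical mixtures. We assume that the regression function $f$ has a continuous, nonvanishing second derivative on an interval, and average over the design points in this interval. No such prior contracts faster than $n^{-2/5}$. If a prior attains this rate in $p$th mean for some $p>2$, then its posterior is asymptotically normal, and its standard deviation $\sigma_n$ determines the error of the posterior mean: asymptotically, the bias is $f''/(4n^2\sigma_n^4)$ and the variance is $\sigma_n^2/2$. Among these priors, scaled Brownian motion therefore has the highest limiting coverage for a given bound on the length. We also bound the $p$th power risk of the whole class from below, with a constant that Brownian motion attains for quadratic $f$.

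*Keywords:* Credible sets; Fixed design; Exchangeable increments; Brownian motion prior; Lower bounds

## 1. Introduction and main result

Suppose that we observe
$$Y_i=f(x_i)+Z_i,\qquad x_i=i/n_+,\qquad i\in\{1,\dots,n\},\tag{1.1}$$
where $n_+=n+1/2$ and the $Z_i$ are independent standard normal variables. Given a prior $\Pi$ for $f$, write $\hat f(x)$ and $\sigma_n(x)$ for the posterior mean and standard deviation at $x$. We study the credible interval
$$C_\eta(x)=\big(\hat f(x)-\zeta_\eta\sigma_n(x),\ \hat f(x)+\zeta_\eta\sigma_n(x)\big),$$
where $P(|N|<\zeta_\eta)=\eta$ for $N\sim\mathcal N(0,1)$.

Sniekers and van der Vaart (2015a) analysed this interval for the Brownian motion prior with covariance $c_n(s\wedge t)$. If the prior undersmooths a function of Hölder exponent $\alpha<1$, the coverage tends to $p_\eta=P(|U|<\zeta_\eta)$, where $U\sim\mathcal N(0,1/2)$. If $c_n$ is lowered too far, the bias destroys the coverage. One might hope for a better trade-off from a random scale, a random drift, heavy tails or jumps. We ask how much such changes can gain for smooth $f$.

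A prior has *exchangeable increments* if the law of $(W_{x_1},\dots,W_{x_n})$, for $W\sim\Pi$, is unchanged when the differences $W_{x_i}-W_{x_{i-1}}$, $i\ge2$, are permuted and $W_{x_1}$ is kept fixed. Every random walk and Lévy process has this property, as does every mixture of these. The prior may depend on $n$, and even on the true $f$.

Previous work on these questions mostly concerns Gaussian priors. Pointwise coverage was obtained for other covariance kernels by Yang et al. (2017), and for variational approximations of the Brownian posterior by Travis and Ray (2023). The range of smoothness that can be reached by scaling was studied by Szabó et al. (2013) and Sniekers and van der Vaart (2015b); for Brownian motion the latter reach every $\alpha<2$. Castillo (2008) bounded the contraction rate of a given Gaussian prior from below. Giordano et al. (2022) and Agapiou and Wang (2024) gave worst-case rate bounds for all mean-zero Gaussian priors. Our bounds allow non-Gaussian priors, hold at each fixed $f$, and give exact constants.

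Throughout, $J\subset(0,1)$ is a compact interval of positive length. The function $f$ is bounded, is twice continuously differentiable near $J$, and satisfies $f''\ne0$ on $J$. Following Wahba (1983), we average over locations. Thus under $P$ the data follow (1.1), $W$ is a draw from the posterior, and $X$ is an independent, uniformly chosen design point in $J$. Set
$$M_n(p)=n^{2p/5}\,E|W_X-f(X)|^p .$$

**Theorem 1.1.** *Suppose that the priors have exchangeable increments and that*
$$M_n(p)=O(1)\quad\text{for some }p>2.\tag{1.2}$$

- *Both $n^{2/5}\sigma_n(X)$ and its reciprocal are bounded in probability.*
- *The posterior law of $(W_X-\hat f(X))/\sigma_n(X)$, given $X$, converges weakly to $\mathcal N(0,1)$ in probability.*
- *The variable*
$$\frac{\hat f(X)-f(X)}{\sigma_n(X)}-\frac{f''(X)}{4n^2\sigma_n(X)^5}$$
*converges in law to $\mathcal N(0,1/2)$ and is asymptotically independent of $(X,n^{2/5}\sigma_n(X))$.*

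So at this rate the variance ratio $1/2$ is forced by exchangeability and curvature. The prior can choose the width of the interval, but the width fixes the bias. Define $\psi(b)=P(|b+U|<\zeta_\eta)$, which is strictly decreasing in $|b|$.

**Corollary 1.2.** *Consider any sequence of priors with exchangeable increments.*

- *If (1.2) holds and $n^{2/5}\sigma_n(X)\le s+o_P(1)$ for a constant $s>0$, then*
$$\limsup_{n\to\infty}P\big(f(X)\in C_\eta(X)\big)\le\frac1{|J|}\int_J\psi\Big(\frac{f''(x)}{4s^5}\Big)\,dx<p_\eta.\tag{1.3}$$
- *For every $p>2$, without assuming (1.2),*
$$\liminf_{n\to\infty}M_n(p)\ge\frac1{|J|}\int_J\min_{s>0}E\Big|\frac{f''(x)}{4s^4}+s\sqrt{3/2}\,N\Big|^p\,dx.\tag{1.4}$$
- *Brownian motion with $c_n=4s^4n^{-3/5}$ satisfies the conditions of the first assertion and attains (1.3). If $f''$ is constant on $J$, it also attains (1.4), for the minimising $s$.*

For example, let $|f''|=\kappa$ on $J$. Under (1.2), 95% credible intervals of length at most $\ell n^{-2/5}$ can have limiting average coverage 95% only if $\ell\ge\ell_0\kappa^{1/5}$, where $\ell_0\approx3.11$. Brownian motion achieves this value.

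We do not know whether (1.2) can be dropped from (1.3). The rate itself, however, cannot be improved by giving up moments.

**Theorem 1.3.** *There exist a universal $\gamma>0$ and a constant $a=a(f,J)>0$ such that every sequence of priors with exchangeable increments satisfies*
$$\liminf_{n\to\infty}P\big(|W_X-f(X)|>an^{-2/5}\big)\ge\gamma .$$
*Moreover, let $\varepsilon_n=o(n^{-2/5})$, and let $[x]$ be the design point nearest to $x$. Then the set of $x\in J$ for which $P(|W_{[x]}-f([x])|>\varepsilon_n)\to0$ has Lebesgue measure zero.*

Curvature is essential. A Gaussian prior on straight lines has exchangeable increments and contracts at rate $n^{-1/2}$ when $f$ is affine.

In Section 2 we show that, at the relevant scale, posterior draws have bounded quadratic variation and no jumps. In Section 3 we deduce Theorem 1.1 and its corollary. Section 4 proves Theorem 1.3 by a separate argument. Constants $C$ may change from line to line.

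## 2. Understanding the posterior increments

Our method is to resample a posterior draw inside a window, in the spirit of the Brownian Gibbs property of Corwin and Hammond (2014). Here the resampling is a permutation, and its Brownian nature has to be proved.

We assume (1.2) until the end of the proof of Theorem 1.1. By changing signs we may take $f''>0$. We may also choose $X$ from a compact interval in the interior of $J$, since this changes its law by arbitrarily little in total variation.

Write $X=x_\iota$, $\kappa=f''(X)$ and $m=\lceil n^{4/5}\rceil$. Define $z_j=Z_{\iota+j}$ and
$$e_j=\sqrt m\,\big(W_{x_{\iota+j}}-f(x_{\iota+j})\big),\qquad w_j=\sqrt m\,\big(W_{x_{\iota+j}}-f(X)-f'(X)j/n_+\big),\qquad d_j=w_j-w_{j-1}.$$
For fixed $K$ and large $n$, uniformly in $|j|\le Km$,
$$w_j-e_j=\tfrac12\kappa(j/m)^2+o(1),\qquad E|e_j|^p\le C_0,\tag{2.1}$$
where $C_0$ does not depend on $K$. Shifting $\iota$ by at most $Km$ changes its law by $o(1)$ in total variation. Apart from relabelling, it changes every $d_j$ by $O(1/m)$.

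A *window* $I=[a,b]$ is an interval of integers. It has increments $d_{a+1},\dots,d_b$, length $\ell_I=(b-a)/m$, and quadratic variation $Q_I=\sum_{a<j\le b}d_j^2$. A *shuffle* of $I$ permutes these increments. It preserves the prior and changes the path only in the interior of $I$. For an index set $S$, put
$$\|e\|_S^2=\frac1m\sum_{j\in S}e_j^2,\qquad\langle z,e\rangle_S=\frac1{\sqrt m}\sum_{j\in S}z_je_j .$$
The likelihood of the observations in $S$ is proportional to $\Lambda_S=\exp(\langle z,e\rangle_S-\|e\|_S^2/2)$.

We use two standard facts about numbers $a_1,\dots,a_r$ placed in uniformly random order.

**(F1)** The sum of the first $k$ has mean $(k/r)\sum a_i$ and variance at most $(k/r)\sum a_i^2$. If all $a_i\ge0$, the product of the first $k$ has mean at most $(r^{-1}\sum a_i)^k$, by Maclaurin's inequality.

**(F2)** (Hagberg, 1973; Kallenberg, 2005, Chapter 3.) Let $r\to\infty$ with $\sum a_i$ and $\sum a_i^2$ bounded. Along a subsequence, the partial sum process converges in law in $D[0,1]$ to
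$$bt+\tau B^\circ(t)+\sum_iu_i\big(1\{T_i\le t\}-t\big).$$
Here $B^\circ$ is a Brownian bridge, the $T_i$ are independent uniform variables independent of $B^\circ$, $b=\lim\sum a_i$, and $\tau^2+\sum u_i^2=\lim\sum a_i^2$. If $\max|a_i|\to0$, all $u_i$ vanish.

The first lemma is a local form of the prior mass comparison used by Ghosal and van der Vaart (2007) and Castillo (2008). Fix $\iota$, and let $\Pi_S$ be the posterior based on the observations outside $S$. It is invariant under shuffles of windows contained in $S$. For a set $A$ of paths, let $P_A$ be the law obtained by drawing $W$ from $\Pi_S(\cdot\mid A)$ instead of from the posterior. Sets of prior mass zero can be ignored. Under $P_A$, the variables $(z_j)_{j\in S}$ are independent of $W$ and of the remaining data.

**Lemma 2.1.** *If $\int\|e\|_S^2\,d\Pi_S(\cdot\mid A)\le M$ for all values of the data, then every event $F$ satisfies*
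$$P\big(F,\ W\in A,\ \|e\|_S^2\le M\big)\le\exp(5M)\,P_A(F)^{1/2}.$$

*Proof.* On $A$, the density of $P$ relative to $P_A$ is at most $\Lambda_S/\int\Lambda_S\,d\Pi_S(\cdot\mid A)$. Let $\bar e$ be the mean of $e$ under $\Pi_S(\cdot\mid A)$, so that $\|\bar e\|_S^2\le M$. By Jensen's inequality the density is at most $\exp(\langle z,e-\bar e\rangle_S+M/2)$. Its second moment on $\{\|e\|_S^2\le M\}$ is at most $\exp(9M)$. Apply the Cauchy–Schwarz inequality. ∎

The main application is to a union $S$ of one or two disjoint windows of length at most $2K$. Let $A_R$ be the set where $e_a^2,e_b^2,Q_I\le R$ for each of these windows $I=[a,b]$, and write $P_R=P_{A_R}$. Under $P_R$, given the path up to shuffles, the windows have independent uniform orders. By (F1) and the boundedness of $f''$, each $e_j$ with $j\in S$ has conditional second moment at most $(\sqrt R+CK^2)^2+R$. Hence
$$P\big(F,\ W\in A_R,\ \|e\|_S^2\le R\big)\le C(R,K)\,P_R(F)^{1/2},\tag{2.2}$$
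with a constant that does not depend on the positions of the windows.

**Lemma 2.2.** *We have*
$$\lim_{R\to\infty}\ \sup_{r\in\mathbb Z}\ \limsup_{n\to\infty}P\big(Q_{[rm,(r+1)m]}>R\big)=0.$$

*Proof.* By shifting $\iota$ we may take $r=0$. For $I=[a,b]$ put $V_I=w_a^2+w_b^2+Q_I$. The event $G=\{m^{-1}\sum_{j=0}^m|w_j|^p\le M\}$ has probability at least $1-C/M$. On $G$, every window $I\subset[0,m]$ with $k$ increments satisfies
$$\|w\|_I^2\le M^{2/p}(2\ell_I)^{1-2/p},\qquad \ell_IV_I\le4k\|w\|_I^2,\tag{2.3}$$
the first bound being Hölder's inequality.

Start from $I=[0,m]$. While $\ell_IV_I>1$ and $k\ge2$, split the increments of $I$ into two consecutive parts of nearly equal size, and keep the window with the larger $V$. Use fixed rules for rounding and ties. Call the final window $I^*$. Each step multiplies $\ell_I$ by at most $2/3$ and $\ell_IV_I$ by at least $1/6$. The event $\{I^*=I\}$ is invariant under shuffles of $I$, because these preserve every $V$ that was examined.

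Let $R>1$, and put $\rho=(2/3)^{\log_6R}$ and $\varepsilon=M^{2/p}(2\rho)^{1-2/p}$. On $G\cap\{V_{[0,m]}>R\}$, for large $n$, (2.3) shows that the procedure stops with
$$1/6<\ell_{I^*}V_{I^*}\le1.\tag{2.4}$$
This takes at least $\log_6R$ steps, so $\ell_{I^*}\le\rho$. By (2.3) again, $\|w\|_{I^*}^2\le\varepsilon$, and $I^*$ has at least $1/(24\varepsilon)$ increments.

Let $A$ be the set of paths for which (2.4) holds, $I^*$ has at least $1/(24\varepsilon)$ increments, and $\|w\|^2_{[0,m]\setminus I^*}\le2M^{2/p}$. Take $S=[0,m]$. Under $P_A$ the order in $I^*$ is conditionally uniform. By (F1), the conditional mean of $\|w\|_{I^*}^2$ is at most $2\ell_{I^*}V_{I^*}\le2$. Lemma 2.1 gives
$$P\big(G,\ V_{[0,m]}>R\big)\le C(M)\,P_A\big(\|w\|_{I^*}^2\le\varepsilon\big)^{1/2}.$$

The last probability tends to zero with $\varepsilon$, uniformly in $n$. Indeed, on this event the path $w/\sqrt{V_{I^*}}$, with time rescaled to $[0,1]$, has squared $L^2$ norm at most $6\varepsilon$. If the claim failed, (F2) would give a limit process that vanishes identically with positive probability. But the squared endpoints and the quadratic variation of any such limit add up to one. Let $R\to\infty$ and then $M\to\infty$. ∎

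Curvature enters in the next lemma. A jump can be exchanged with a short piece of the path from a distant place where $f$ is steeper. This costs little likelihood, and it leaves behind a steep ramp, which is very unlikely under shuffling.

**Lemma 2.3.** *For every fixed $K$, $\max_{|j|\le Km}|d_j|\to0$ in probability.*

*Proof.* By shifting, it suffices to consider $1\le j\le m$. Fix $\delta>0$. We first treat increments $d_j\ge\delta$. Fix $R$, let $L$ be a large integer, and put
$$I=[0,2m],\qquad I'=I+Lm,\qquad S=I\cup I'.$$
We take $n$ large given $L$. Constants may depend on $\delta$ and $R$, but not on $L$.

Let $G$ be the event that $W\in A_R$, $\|e\|_S^2\le R$, and
$$\Big|\frac1{\sqrt m}\sum_{2m<i<Lm}z_i\Big|+\frac1m\sum_{2m<i<Lm}|e_i|\le RL.$$
By (2.1) and Lemma 2.2, $\limsup_nP(G^c)\le\omega(R)$, where $\omega(R)\to0$ as $R\to\infty$ and $\omega$ does not depend on $L$.

*Step 1: the exchange.* For $j\le m$ with $d_j=u\ge\delta$, define
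$$k=k(u)=\lfloor mu/(\kappa L)\rfloor,\qquad B=\{j,\dots,j+k-1\},\qquad B'=B+Lm.$$
On $A_R$ we have $k\le Cm/L$. Exchange the increments indexed by $B$ and $B'$, and let $v$ be the resulting change in $e$. It vanishes before $B$ and after $B'$. Between the blocks it equals $h=\sum_{B'}d_i-\sum_Bd_i$.

Under $P_R$, single out one of the at most $R/\delta^2$ increments of $I$ that are at least $\delta$, and condition on its position $j\le m$. The other entries of $B$ are a random sample from the remaining increments of $I$, whose total is $O(1)$. The entries of $B'$ are a random sample from the increments of $I'$, whose total is $2\kappa L+O(1)$ by (2.1). By (F1), each of
$$\Big(\sum_Bd_i-u\Big)^2,\qquad\Big(\sum_{B'}d_i-u\Big)^2,\qquad\sum_{B'}d_i^2$$
has conditional mean $O(1/L)$. All partial sums within the two blocks have second moment $O(1)$. Hence $\|v\|_S^2$ has conditional mean $O(1/L)$, and by independence so does $\langle z,v\rangle_S^2$.

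Let $H$ be the part of $G$ on which, for every $j\le m$ with $d_j\ge\delta$,
$$\Big|\sum_Bd_i-u\Big|\vee\Big|\sum_{B'}d_i-u\Big|\le L^{-1/3},\qquad\sum_{B'}d_i^2\le L^{-3/4},\qquad\|v\|_S\vee|\langle z,v\rangle_S|\le1.$$
Markov's inequality and (2.2) give $P(G\setminus H)\le CL^{-1/8}$.

*Step 2: the cost.* On $H$, the exchange lowers the log likelihood on $S$ by at most $2+\sqrt R$. Between the windows it lowers it by at most $|h|RL+h^2L/2$. The total loss is at most $CL^{2/3}$.

Put $R'=2R+2$. The exchanged path belongs to the set $H'_{j,k}$ of paths in $A_{R'}$ that satisfy $\|e\|_S^2\le R'$ and
$$d_{j+Lm}\ge\delta,\qquad k(d_{j+Lm})=k,\qquad\sum_Bd_i\ge\delta/2,\qquad\sum_Bd_i^2\le L^{-3/4}.\tag{2.5}$$
For fixed $(j,k)$ the exchange preserves the prior. A path belongs to at most $R'/\delta^2$ of the sets $H'_{j,k}$. Writing $H'$ for their union, summing over $(j,k)$ and using (2.2), we obtain
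$$P\Big(H,\ \max_{1\le j\le m}d_j\ge\delta\Big)\le C\exp(CL^{2/3})\,P(H')\le C\exp(CL^{2/3})\,P_{R'}(H')^{1/2}.\tag{2.6}$$

*Step 3: the ramp.* Under $P_{R'}$, condition on everything except the order in $I$. The first two conditions in (2.5) then leave at most $R'/\delta^2$ pairs $(j,k)$, each with $k\le Cm/L$. Let $\lambda=\delta L^{3/4}/4$. The last two conditions imply
$$\sum_B(\lambda d_i-\lambda^2d_i^2)\ge\delta^2L^{3/4}/16 .$$
Since $\exp(x-x^2)\le1+x+x^2$ for all real $x$, (F1) bounds the conditional mean of the exponential of the left side by
$$\exp\Big(\frac k{2m}\big(\lambda|w_{2m}-w_0|+\lambda^2Q_I\big)\Big)\le\exp(CL^{1/2}).$$
Thus $P_{R'}(H')\le C\exp(CL^{1/2}-\delta^2L^{3/4}/16)$, and (2.6) tends to zero as $L\to\infty$. Letting $n$, $L$ and $R$ tend to infinity in this order excludes increments $d_j\ge\delta$.

For $d_j\le-\delta$, use $I'=I-Lm$, whose increments total $-2\kappa L+O(1)$. Take $k=\lfloor m|u|/(\kappa L)\rfloor$ and $B'=B-Lm$, and replace $\lambda$ by $-\lambda$. The estimates are the same. ∎

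## 3. Bias, variance and coverage

Let $\xi_n$ be the piecewise linear function with $\xi_n(0)=0$ and $\xi_n(j/m)-\xi_n((j-1)/m)=z_j/\sqrt m$. For an integer $K\ge1$, put $I=[-Km,Km]$ and $q_{n,K}=Q_I/(2K)$. Define
$$g_{q,K}(t)=\frac{\sqrt q\,\sinh\big(\sqrt q\,(K-|t|)\big)}{2\cosh(K\sqrt q)}\,1\{|t|\le K\},\qquad g_q(t)=\frac{\sqrt q}2\exp(-\sqrt q\,|t|).$$
Integrals of these functions against a path $\xi$ are defined by $\int g\,d\xi=-\int g'\xi\,dt$. Formulas at $q=0$ are understood by continuity.

**Lemma 3.1.** *Fix $K$ and write $q=q_{n,K}$. Condition on $\iota$, $Y$, and the path up to shuffles of $I$. The conditional law of $e_0$ is within bounded Lipschitz distance $o_P(1)$ of the normal law with variance $\frac12\sqrt q\tanh(K\sqrt q)$ and mean*
$$\frac{e_{-Km}+e_{Km}}{2\cosh(K\sqrt q)}+\frac\kappa q\Big(1-\frac1{\cosh(K\sqrt q)}\Big)+\int g_{q,K}\,d\xi_n .\tag{3.1}$$

*Proof.* The conditional law of the order is the uniform law reweighted by $\Lambda_I$. The distance in question therefore depends only on $\iota$, the endpoints, the multiset of increments, and $(z_j)_{j\in I}$. By (2.2) and Lemmas 2.2 and 2.3, it suffices to treat deterministic values of the first three, with bounded endpoints, bounded $Q_I$ and $\max|d_j|\to0$, and independent standard normal $z_j$. Along a subsequence, $\kappa$, $q$ and the endpoints converge.

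View $(e_j)$ under a uniform order as a step function $\mathcal E_n$ of $t=j/m$. By (F2) and (2.1), it converges in law to
$$\mathcal E(t)=l(t)+\tfrac12\kappa(K^2-t^2)+\sqrt q\,B^\circ(t),$$
where $l$ interpolates the limiting endpoints linearly and $B^\circ$ is a Brownian bridge on $[-K,K]$. By Skorokhod's theorem we may assume almost sure uniform convergence. Realise the $z_j/\sqrt m$ as increments of an independent Brownian motion $\xi$.

Up to a factor that does not depend on the order, $\Lambda_I$ is $\exp(\int\mathcal E_n\,d\xi-\frac12\int\mathcal E_n^2)$. This converges in probability to the same expression for $\mathcal E$. Both have mean one, so the convergence holds in $L^1$. Taking conditional expectations given $\xi$, we find that the reweighted law of $\mathcal E_n(0)$ converges in probability to the reweighted law of $\mathcal E(0)$.

The reweighted law of $\mathcal E$ is a Gaussian posterior in the white noise model. For $q>0$, its covariance is the Dirichlet Green function of $1-q^{-1}d^2/dt^2$, whose section at $0$ is $g_{q,K}$. Its mean $u$ solves $u-u''/q=\xi'+\kappa/q$ with the given endpoints. This yields the stated formulas. For $q=0$ they are immediate. ∎

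**Proof of Theorem 1.1.** Take conditionally independent posterior draws, indexed by superscripts $r=1,2,\dots$. Let $\mu_n$ and $s_n^2$ be the mean and variance of $e_0$ given $(Y,\iota)$. The countable family consisting of $X$, $\xi_n$, $\mu_n$, $s_n$, all $e^r_{jm}$ and all $q^r_{n,K}$ is tight. Within any subsequence, choose a further one along which it converges in law. Denote the limits by $X,\xi,\mu,s,e^r(j),q_K^r$, and again write $\kappa=f''(X)$.

The process $\xi$ is a two-sided Brownian motion. By Lemma 3.1, given $X$, $\xi$ and $(q_K^r,e^r(\pm K))_r$, the variables $e^r(0)$ are independent and normal, with the means and variances of that lemma.

*Step 1: removing the endpoints.* The family $(q_K^r)_K$ is tight, because a large $q_K^r$ gives the fixed variable $e^r(0)$ a conditionally normal law of large variance.

Next, $|\xi(t)|\le\Xi(1+|t|)$ for a finite random variable $\Xi$, and $|g'_{q,K}(t)|\le q\exp(-\sqrt q|t|)$. For $q\le1$, the last term of (3.1) is therefore bounded by $4\Xi$, and the variance is at most $1/2$. The first term is bounded in probability uniformly in $K$, by (2.1). The middle term is at least $\kappa\min(K^2,1/q)/3$. It follows that $1/q_K^r$ is bounded in probability as $K\to\infty$.

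Let $K\to\infty$ along a subsequence on which the $q_K^r$ converge in law, jointly with the other variables, to limits $q^r\in(0,\infty)$. Given $(X,\xi,(q^r)_r)$, the $e^r(0)$ are independent, with
$$e^r(0)\sim\mathcal N\Big(\frac\kappa{q^r}+\int g_{q^r}\,d\xi,\ \frac{\sqrt{q^r}}2\Big).\tag{3.2}$$
In the next two steps, $o(1)$ refers to letting first $n$ and then $K$ tend to infinity.

*Step 2: $\xi$ is independent of $(X,(q^r)_r)$.* Fix an integer $t$. A shift of $\iota$ by at most $tm$ adds or removes increments only near the ends of $[-Km,Km]$. By Lemma 2.2 it changes $q_{n,K}^r$ by $o_P(1)$, uniformly in the shift.

Let $\phi$ be a bounded Lipschitz function of $X$ and finitely many $q^r_{n,K}$. Let $\chi_0$ be a bounded continuous function of $\xi_n$ on $[-t,t]$, and let $\chi_l$ be its value after shifting $\iota$ by $2tlm$. Shifts change the law of $\iota$ by $o(1)$, so $E\phi\chi_0=E\phi\chi_l+o(1)$ for each fixed $l$. The $\chi_l$ are independent and identically distributed. Averaging over many $l$ gives $E\phi\chi_0=E\phi\,E\chi_0+o(1)$, which proves the claim.

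*Step 3: all $q^r$ are equal.* We use Gaussian integration by parts with two draws, a device from the theory of disordered systems (see Chatterjee, 2015). Put $\phi^r=\exp(-q^r_{n,K})$, a function of the path and $\iota$ only. The derivative of its posterior mean with respect to $z_j$ is its posterior covariance with $e_j/\sqrt m$. Hence
$$E\big[\xi_n(1)\phi^1\big]=\frac1{2m}\sum_{j=1}^mE\big[(\phi^1-\phi^2)(e_j^1-e_j^2)\big]=\frac12E\big[(\phi^1-\phi^2)(e_0^1-e_0^2)\big]+o(1).$$
The second equality follows by shifting $\iota$ by $j$ as in Step 2, with uniform integrability supplied by (2.1). By Step 2 the left side tends to zero. Using (3.2) and Step 2 on the right, we obtain
$$E\Big[\kappa\big(\exp(-q^1)-\exp(-q^2)\big)\Big(\frac1{q^1}-\frac1{q^2}\Big)\Big]=0.$$
The integrand is positive unless $q^1=q^2$. So all $q^r$ equal a single variable $q$.

*Step 4: identification.* Since $p>2$, the sample mean and variance of $e_0^1,\dots,e_0^k$ approximate $\mu_n$ and $s_n^2$ in probability as $k\to\infty$, uniformly in $n$. By (3.2),
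$$\mu=\frac\kappa q+\int g_q\,d\xi,\qquad s^2=\frac{\sqrt q}2\in(0,\infty).$$
Now $\int g_q^2=\sqrt q/4=s^2/2$. By Step 2, therefore,
$$\mu=\frac{\kappa}{4s^4}+sU,$$
with $U\sim\mathcal N(0,1/2)$ independent of $(X,s)$. As $s_n=\sqrt m\,\sigma_n(X)$ and $m^{5/2}\sim n^2$, this gives the first and third assertions.

Finally, the variables $(e^r(0)-\mu)/s$, $r=1,2$, are independent standard normal. For bounded continuous $\chi$, the posterior mean of $\chi((e_0-\mu_n)/s_n)$ thus has first and second moments tending to $E\chi(N)$ and $(E\chi(N))^2$. This gives the second assertion. ∎

**Proof of Corollary 1.2.** By Theorem 1.1,
$$P\big(f(X)\in C_\eta(X)\big)=E\,\psi\Big(\frac{f''(X)}{4n^2\sigma_n(X)^5}\Big)+o(1),\tag{3.3}$$
which gives (1.3).

For (1.4), we may pass to a subsequence along which $M_n(p)$ tends to a finite lower limit. Theorem 1.1 and its proof apply along this subsequence. Along a further one, $n^{2/5}(W_X-f(X))$ converges in law to $f''(X)/(4s^4)+s(U+N)$, where $U$, $N$ and $(X,s)$ are independent. Fatou's lemma gives (1.4).

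For the Brownian prior, put $a=c_n/n_+$. The posterior covariance matrix is $(\mathrm{Id}+D/a)^{-1}$, where $D$ is the negative second difference matrix, with a Dirichlet condition on the left and a Neumann condition on the right. The same matrix maps $Y$ to the posterior mean. Define $\theta>0$ by $2(\cosh\theta-1)=a$, so that $\theta\sim2s^2n^{-4/5}$. The sequence $k_j=\tanh(\theta/2)\exp(-\theta|j|)$ solves
$$k_j-(k_{j+1}-2k_j+k_{j-1})/a=1\{j=0\},\qquad j\in\mathbb Z .$$
For $x_i\in J$, the vector $(k_{j-i})_j$ solves the finite system up to boundary residuals that are exponentially small in $n^{1/5}$. The inverse matrix has norm at most one, so its $i$th row agrees with this vector up to an error of the same order.

It follows that $\sigma_n(x_i)^2\sim k_0\sim s^2n^{-4/5}$, uniformly on $J$. The $k_j$ are symmetric, with $\sum k_j=1$, $\sum j^2k_j=2/a$ and $\sum k_j^2\le k_0$. By Taylor's theorem the bias is $O(1/(an^2))=O(n^{-2/5})$. Hence $W_{x_i}-f(x_i)$ is normal with mean and standard deviation $O(n^{-2/5})$, and (1.2) holds for every $p$. Now (3.3) gives equality in (1.3). When $f''$ is constant, uniform integrability gives equality in (1.4) for the minimising $s$. ∎

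## 4. The rate without a moment condition

Theorem 1.3 follows from a finite-sample statement about three design points.

**Lemma 4.1.** *Let $t_{-1},t_0,t_1$ be design points spaced $k$ steps apart. Let $g$ be $f$ minus its chord over $[t_{-1},t_1]$. Suppose that $g(t_0)\ne0$ and $k\sup_{[t_{-1},t_1]}g^2\le1$. Then every prior with exchangeable increments satisfies*
$$\sum_{j=-1}^1P\big(|W_{t_j}-f(t_j)|>|g(t_0)|/4\big)\ge\gamma_0,$$
*where $\gamma_0>0$ is universal.*

*Proof.* Subtract the chord from $f$, the prior and the data, and change signs if necessary. Index vectors so that the three points are $-k,0,k$; no rescaling is used here. Then $f_{\pm k}=0$ and $f_0=2\delta>0$, with $4k\delta^2\le1$. Put
$$G=\{w:|w_{\pm k}|\le\delta/2,\ |w_0-2\delta|\le\delta/2\},\qquad D_A(y)=\int_A\exp(-\|y-w\|^2/2)\,d\Pi(w),$$
with the Euclidean norm.

Reversing the order of the increments in $[a,b]$ replaces $w_j$ by $w_a+w_b-w_{a+b-j}$ and preserves the prior. Let $T_1,T_2,T_3$ be the reversals of $[-k,0]$, $[0,k]$ and $[-k,k]$. Then $T_1G=T_2G=G$ and $T_3G\subset G^c$. Define corresponding maps of the data, which leave the unlisted coordinates unchanged:
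$$\begin{aligned}
(\rho_1^\pm y)_j&=(2\pm1)\delta-y_{-k-j},&&-k<j<0,\\
(\rho_2^\pm y)_j&=(2\pm1)\delta-y_{k-j},&&0<j<k,\\
(\rho_3^\pm y)_j&=\pm\delta-y_{-j},&&0<|j|<k,\qquad(\rho_3^\pm y)_0=-y_0 .
\end{aligned}$$

Let $w\in G$ and $|y_0|\le4$. On the listed coordinates other than $0$, the residual $\rho_i^\pm y-T_iw$ is a permutation of $w-y$ plus a constant $\pm\delta-h$, where $|h|\le\delta$. The two constants have opposite signs, so one of them makes the cross term in the squared norm nonpositive. For that sign, including coordinate $0$ if $i=3$,
$$\|\rho_i^\pm y-T_iw\|^2\le\|y-w\|^2+8k\delta^2+2\delta|y_0|\le\|y-w\|^2+6 .$$
With $C_1=2\exp(3)$, it follows that
$$D_G(y)\le C_1\max_\pm D_{T_iG}(\rho_i^\pm y),\qquad i=1,2,3.\tag{4.1}$$

The linear parts of the $\rho_i^\pm$ generate a group of at most eight signed permutations. Any composition of the $\rho_i^\pm$ is one of these permutations, followed by adding $u\delta$ on $(-k,0)$ and $v\delta$ on $(0,k)$, for integers $u,v$. The three maps act on these integers by
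$$u\mapsto2\pm1-u,\qquad v\mapsto2\pm1-v,\qquad(u,v)\mapsto(\pm1-v,\pm1-u).$$
Let $\Omega$ be the set of the at most 288 affine maps of this form with $-2\le u,v\le3$.

We claim that some $\omega\in\Omega$ satisfies
$$D_{G^c}(\omega y)>D_G(\omega y)/(2C_1^3).\tag{4.2}$$
Suppose not. Start at $y$, with $(u,v)=(0,0)$, and repeat the following round: apply $\rho_3^\pm$, then $\rho_1^\pm$ if $u\ge2$, and then $\rho_2^\pm$ if $v\ge2$. Always choose a sign that attains the maximum in (4.1). Whatever the signs, a round that starts in $\{-2,\dots,1\}^2$ stays in $\{-2,\dots,3\}^2$ and ends in $\{-2,\dots,1\}^2$. By (4.1) and the failure of (4.2), each round at least doubles $D_G$. This is impossible, because $D_G(y)>0$ and only finitely many points are visited.

Let $F=\{y:\Pi(G^c\mid y)\ge1/(1+2C_1^3)\}$. Since $P(|Y_0|\le4)\ge1/2$, the claim gives a fixed $\omega\in\Omega$ with $P(\omega Y\in F)\ge1/576$. The vector $\omega Y$ is normal with mean $\omega f$ and identity covariance, and
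$$\|\omega f-f\|^2\le2k\big(2\sup|g|+3\delta\big)^2\le25 .$$
The Cauchy–Schwarz inequality gives $P(\omega Y\in F)^2\le\exp(25)P(Y\in F)$. Hence $E\,\Pi(G^c\mid Y)$ is bounded below by a universal constant. ∎

**Proof of Theorem 1.3.** Take $k=\lfloor bn^{4/5}\rfloor$. For triples in $J$,
$$\sup|g|\le\tfrac12\max_J|f''|\,(k/n_+)^2,\qquad|g(t_0)|\ge\tfrac12\min_J|f''|\,(k/n_+)^2.$$
For small $b$, Lemma 4.1 therefore applies, with $|g(t_0)|/4\ge an^{-2/5}$ for some $a>0$. Averaging over $t_0$ gives the first assertion, with $\gamma=\gamma_0/3$.

If the set in the second assertion had positive measure, it would fill a fraction greater than $1-\gamma$ of some subinterval of $J$, by Lebesgue's density theorem. Dominated convergence would then contradict the first assertion for that subinterval. ∎
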